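# Towards Understanding How Much Better AdamW Can Generalize: Sharp Bounds for Gaussian Least Squares with a Frozen Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Xie, Lin and Yan model AdamW and ℓ₂-regularized Adam (ℓ₂-Adam) on a quadratic loss with a frozen preconditioner, and obtain a smaller generalization bound for AdamW. We determine how large the advantage in actual risk can be in this model when both decay strengths are tuned. We consider Gaussian least squares with $n\ge60$ samples and $d$ features, a preconditioner computed from the population Hessian, and vanishing learning rate. Risk is measured at a fixed confidence level of at least 95%. Let $\kappa$ be the condition number of the feature correlation matrix.

For $d>n$, the largest ratio of the two tuned risks is $\Theta(\kappa n/\log n)$. For $d\le n$, it is $O(\sqrt{\kappa\rho/(1+\log\rho)})$ with $\rho\asymp n/(n-d+1)$, and this is attained when $\kappa\le d$ and $d$ exceeds an absolute constant. Thus, for large $n$ and $\kappa\le n$, one extra feature squares the largest possible advantage. The proof rests on a constant-factor formula for the tuned ridge risk that holds for every Gaussian covariance, including at the interpolation threshold.

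## 1 Introduction

AdamW [2] applies weight decay outside the adaptive preconditioner, while ℓ₂-Adam applies it inside. To explain why the former often generalizes better, Zhou et al. [1] replace the loss by a quadratic with Hessian $H$ and freeze the denominator of Adam at $\operatorname{diag}(H)^{1/2}$. They then bound the generalization error of both stationary distributions by a PAC-Bayesian argument. Their Corollary 3 further replaces $\operatorname{diag}(H)^{1/2}$ by $H^{1/2}$. The resulting bound for ℓ₂-Adam diverges as an eigenvalue of $H$ tends to zero, while the bound for AdamW stays finite.

This compares two upper bounds at a common decay strength. We ask how far it can be improved to a separation between the actual risks, with each method given its own best strength. Our contributions are as follows.

1. In the setting of [1, Corollary 3] with fixed inputs, the advantage of AdamW is less than a factor of 1.46.
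2. With Gaussian inputs and the diagonal preconditioner, the advantage can be large, and we find its maximal order as stated in the abstract. For $d>n$, ℓ₂-Adam can have constant risk at every strength while AdamW has risk $O(\log n/(\kappa n))$. No instance has a ratio of larger order.
3. We characterize the tuned risk of any fixed quadratic penalty under Gaussian inputs up to constants, with no assumption on the spectrum.

**Related work.** Loshchilov and Hutter [2] observed that decoupled decay with a fixed preconditioner is a rescaled ℓ₂ penalty. Full-batch AdamW has a different bias, towards an $\ell_\infty$ constraint [3]. Experiments in [4] show that a change of basis can reverse the advantage of AdamW over SGD with an ℓ₂ penalty. The works [5], [6] compute asymptotic risks of preconditioned and weighted least squares and identify optimal weights.

Instance-wise comparisons with ridge regression are known for principal component regression [7], gradient flow [8], SGD [9] and gradient descent [10]. Our first contribution uses the scalar argument of [7], [8]. We know of no earlier sharp comparison between the two forms of weight decay in this model.

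The paper is arranged as follows. Sec. 2 specifies the model and Sec. 3 states the results. Appendix A relates our technique to earlier work. Appendix B states four lemmas, Appendix C proves the main results, and Appendix D proves the lemmas.

## 2 Details of the Model

We observe $y_j=a_j^\top x_*+\sigma\xi_j$ for $j\le n$, where $\sigma>0$ and the $\xi_j$ are independent standard Gaussians. Except in Proposition 1, the inputs $a_j\sim\mathcal N(0,H)$ are independent of each other and of the noise, with $H\succ0$. The training loss is $F(x)=\frac1{2n}\sum_j(a_j^\top x-y_j)^2$. The excess risk is $\|x-x_*\|_H^2=(x-x_*)^\top H(x-x_*)$.

For a frozen denominator $V\succ0$, learning rate $\eta$ and batch size $b$, the dynamics in [1, Appendix H] read

$$
\begin{aligned}
\text{AdamW:}\quad &\mathrm dx=-(V^{-1}\nabla F(x)+\lambda x)\,\mathrm dt+\sqrt{\eta/b}\,V^{-1}H^{1/2}\mathrm d\zeta,\\
\ell_2\text{-Adam:}\quad &\mathrm dx=-V^{-1}(\nabla F(x)+\lambda x)\,\mathrm dt+\sqrt{\eta/b}\,V^{-1}H^{1/2}\mathrm d\zeta,
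\end{aligned}\tag{1}
$$

where $\zeta$ is a Brownian motion. Define

$$
\hat x(\lambda,V)=\arg\min_x\ F(x)+\tfrac\lambda2x^\top Vx .
$$

The stationary distributions of (1) have means $\hat x(\lambda,V)$ and $\hat x(\lambda,I)$, respectively, and they concentrate there as $\eta\to0$.

Fix $\tau\in(0,1/20]$. Let $R_\tau(\lambda,V)$ be the $(1-\tau)$-quantile of the excess risk of $\hat x(\lambda,V)$ over the training data, and set

$$
R_\tau^*(V)=\inf_{\lambda>0}R_\tau(\lambda,V),\qquad \kappa=\operatorname{cond}(V^{-1}HV^{-1}).
$$

The *advantage of AdamW* is $R_\tau^*(I)/R_\tau^*(V)$. For the choice $V=\operatorname{diag}(H)^{1/2}$, the matrix $V^{-1}HV^{-1}$ is the feature correlation matrix. We use quantiles because, near $d=n$, the mean risk can be dominated by rare, nearly singular designs.

Two restrictions apply to all of our random-design results. The matrix $V$ does not depend on the sample, and $\lambda$ is tuned to the data distribution but not to the sample. We make no claim about the discrete algorithm with evolving second moments.

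**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $C_\tau$ depends only on $\tau$. We write $\bar n=n+\frac12$ and $\theta(u)=u/(1+u)$. A scalar added to a matrix stands for that multiple of the identity.

## 3 Main Results

### 3.1 The Setting of Corollary 3 in [1]

**Proposition 1.** *Let the inputs be fixed, with $H=\nabla^2F\succ0$ and $V=H^{1/2}$. Measure risk by $\mathbb E\|x-x_*\|_H^2$ over the label noise and the stationary distribution of (1). For all $x_*,\sigma,\eta,b,\lambda$, the risk of ℓ₂-Adam with strength $\lambda^2$ is at most $(3+2\sqrt2)/4<1.46$ times the risk of AdamW with strength $\lambda$.*

See its proof in Appendix C.1. The unbounded gap between the two PAC-Bayesian bounds therefore does not reflect an unbounded gap between these risks.

### 3.2 The Largest Advantage under Random Design

For $d\le n$, let $\rho=\bar n/(\bar n-d)$. Define

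$$
\Gamma(n,d,\kappa)=
\begin{cases}
\sqrt{\dfrac{\kappa\rho}{1+\log\rho}},& d\le n,\\[3mm]
\dfrac{\kappa n}{\log n},& d>n.
\end{cases}
$$

**Theorem 1.** *Let $n\ge60$ and $\tau\in(0,1/20]$. For every $d$, all $H,V\succ0$, and all $x_*$ and $\sigma>0$,*

$$
R_\tau^*(I)\le C_\tau\min\Big\{\Gamma(n,d,\kappa),\ \sqrt{\kappa\,(1+\|x_*\|_H^2/\sigma^2)}\Big\}\,R_\tau^*(V).
$$

**Theorem 2.** *There is an absolute constant $d_0$ with the following property. Let $n\ge60$, $\tau\in(0,1/20]$ and $\kappa\ge1$. Assume either $d>n$ or $\max\{d_0,\kappa\}\le d\le n$. Then there is an instance with $\|x_*\|_H^2\le2$ and correlation condition number $\kappa$ for which*

$$
R_\tau^*(I)\gtrsim1,\qquad R_\tau^*\big(\operatorname{diag}(H)^{1/2}\big)\le\frac{C_\tau}{\Gamma(n,d,\kappa)} .
$$

See the proofs in Appendices C.3 and C.4. Under the conditions of Theorem 2, the largest advantage has the following order.

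| Dimension | $d\le n/2$ | $d=n$ | $d\ge n+1$ |
|---|---|---|---|
| Largest advantage | $\sqrt\kappa$ | $\sqrt{\kappa n/\log n}$ | $\kappa n/\log n$ |

Theorem 1 also shows what a large advantage requires. Either $V^2$ approximates $H$ poorly up to scale, so that $\kappa$ is large, or the signal-to-noise ratio is high and $d$ is close to $n$ or above it. In the opposite direction, there is no bound at all when $d>n$.

**Proposition 2.** *Fix $d>n\ge60$ and $\tau\in(0,1/20]$. Among instances with diagonal $H$, the ratio $R_\tau^*(\operatorname{diag}(H)^{1/2})/R_\tau^*(I)$ is unbounded.*

See its proof in Appendix C.5.

### 3.3 A Formula for the Tuned Risk

Put $f=H^{1/2}x_*$ and $K=H^{1/2}V^{-1}H^{1/2}$. For ℓ₂-Adam, $K=H$. Given a *level* $\alpha>0$, let $u_i$ be the eigenvalues of $\alpha K$, let $\theta_i=\theta(u_i)$, and define

$$
B=\|(I+\alpha K)^{-1}f\|^2,\qquad W=\sum_i\theta_i^2,\qquad m=\bar n-\sum_i\theta_i,\qquad k=\bar n-W .
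$$

A level is *admissible* if $m>0$. For admissible levels, set

$$
D=\frac{nB+\sigma^2W}{k},\qquad D^+=\frac{nB+\sigma^2W}{m}.\tag{2}
$$

**Theorem 3.** *Let $n\ge60$ and $\tau\in(0,1/20]$. For every $d$, all $H,V\succ0$, and all $x_*$ and $\sigma>0$,*

$$
\inf_\alpha D\ \lesssim\ R_\tau^*(V)\ \le\ C_\tau\inf_\alpha D,
$$

*where the infima run over admissible levels. The same holds with $D^+$ in place of $D$.*

See its proof in Appendix C.2.

## Appendix A: Discussion on the Proof Technique

With $n$ in place of $\bar n$, the quantity $D$ is the familiar deterministic equivalent of the ridge risk [6], [12]–[14]. Those works give much finer approximations than ours, under assumptions on the spectrum and the regularization. The matching constant-factor bounds in [11] correspond to $k\asymp n$. Our extremal instances for $d\ge n$ involve levels with $k=O(1)$, and Theorem 1 must cover every spectrum. To our knowledge, the earlier results do not cover this range.

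We handle it with three ingredients. First, the shift from $n$ to $n+\frac12$ forces $k\ge\frac14$. Second, exponential tilting, in the spirit of Herbst's argument, gives a lower tail bound for resolvent traces whose constants do not depend on $n$. Third, passing from the row space of the design to its kernel turns this lower bound into the upper bound we also need.

Leave-one-out identities and sign symmetrization are standard in this area [9], [11]. Testing an inverse against a Gaussian vector follows [15].

## Appendix B: Auxiliary Lemmas

For nonnegative random variables, write $Y\lesssim_PY'$ if, for every $\varepsilon>0$, there is a constant $C_\varepsilon$ depending only on $\varepsilon$ such that $\mathbb P(Y>C_\varepsilon Y')\le\varepsilon$. This relation is transitive. For deterministic $y_j\ge0$, it satisfies

$$
Y_j\gtrsim_Py_j\text{ uniformly in }j\quad\Longrightarrow\quad\sum_jY_j\gtrsim_P\sum_jy_j.\tag{3}
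$$

Indeed, by Markov's inequality, the indices at which the bound fails carry more than half of $\sum_jy_j$ with probability at most $2\varepsilon$.

**Lemma 1.** *Let $z$ be a standard Gaussian vector, and fix $A\succeq0$ and $z_0$.*

*(a) $z^\top Az\lesssim_P\operatorname{tr}A\lesssim_P(z-z_0)^\top A(z-z_0)$.*

*(b) If $A\preceq I$ and $\operatorname{tr}A\ge x\ge16$, then $\mathbb E(z^\top Az)^{-r}\le(2/x)^r$ for $r=1,\dots,4$.*

See its proof in Appendix D.1.

**Lemma 2.** *Let $n\ge1$ and $S=\sum_iu_iz_iz_i^\top$, with finitely many weights $u_i\ge0$ and independent $z_i\sim\mathcal N(0,I_n)$. Put $\theta_i=\theta(u_i)$.*

*(a) If $0<s\le n+1-\sum_i\theta_i$, then $\mathbb P\big(\operatorname{tr}(S+s)^{-1}\le\frac12\big)\le e^{1-s/8}$.*

*(b) If $\frac18\le s\le n-\sum_i\theta_i$, then $\operatorname{tr}(S+s)^{-1}\gtrsim_P1$.*

*(c) If $s\ge\bar k\ge\max\{1,\ n-\sum_i\theta_i,\ \sum_i\theta_i(1-\theta_i)\}$, then $\operatorname{tr}(S+s)^{-1}\lesssim_P\sqrt{\bar k/s}$.*

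See its proof in Appendix D.2.

**Lemma 3.** *At every admissible level $\alpha$, we have $k\ge\max\{m,\frac14\}$. The quantities at level $\alpha/2$ satisfy $m'\ge k/2$, $B'\le4B$ and $W'\le W$. Consequently, $\inf D\le\inf D^+\le8\inf D$.*

See its proof in Appendix D.3.

**Lemma 4.** *Fix an admissible level for $K$, with quantities $u_i,B,W,k,D$. There is a positive multiple $N$ of $H$ such that the quantities $m_t,B_t,W_t$, computed with $N/t$ in place of $\alpha K$, have the following properties.*

*(a) For every $t>0$,*

$$
m_t\ \ge\ \tilde m_t:=\bar n-\sum_i\frac{u_i^2}{t+u_i^2}\ \ge\ k-\frac Wt .
$$

*(b) Every interval $[t_-,t_+]\subset(0,\infty)$, possibly a single point, contains a $t$ with*

$$
nB_t+\sigma^2W_t\lesssim\Big(1+\frac1t+\frac{\kappa t}{1+\log(t_+/t_-)}\Big)kD .
$$

See its proof in Appendix D.4.

## Appendix C: Proof of the Main Results

### C.1 Proof of Proposition 1

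*Proof.* Both equations in (1) decouple in an eigenbasis of $H$. Consider a coordinate with eigenvalue $h$ and true coefficient $x$. The unregularized estimate in this coordinate has mean $x$ and variance $\sigma^2/(nh)$. Put $u=\sqrt h/\lambda$.

The stationary mean multiplies this estimate by $\vartheta=u/(1+u)$ for AdamW, and by $\vartheta'=u^2/(1+u^2)$ for ℓ₂-Adam with strength $\lambda^2$. The stationary variances are $\eta\vartheta/(2b\sqrt h)$ and $\eta\vartheta'/(2b\sqrt h)$. The coordinate therefore contributes

$$
hx^2(1-\vartheta)^2+\frac{\sigma^2}n\vartheta^2+\frac{\eta\sqrt h}{2b}\vartheta
$$

to the risk of AdamW, and the same expression with $\vartheta'$ to the risk of ℓ₂-Adam. The ratios

$$
\frac{\vartheta'}\vartheta=\frac{u(1+u)}{1+u^2},\qquad\frac{1-\vartheta'}{1-\vartheta}=\frac{1+u}{1+u^2}
$$

are both at most $(1+\sqrt2)/2$. Summing over coordinates proves the claim. □

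### C.2 Proof of Theorem 3

*Proof.* The relation $\lambda=m/(n\alpha)$ is a bijection between admissible levels and positive strengths. Whiten the inputs and work in an eigenbasis of $K$. The design becomes an $n\times d$ standard Gaussian matrix $Z$ with columns $z_i$. The estimator minimizes $\|y-Zw\|^2+w^\top Pw$, where $P=\operatorname{diag}(m/u_i)$. Define

$$
S=\sum_iu_iz_iz_i^\top,\quad G=(Z^\top Z+P)^{-1},\quad M=GZ^\top=\operatorname{diag}(u)Z^\top(S+m)^{-1},\quad h_i=GPe_i .
$$

The excess risk is $\|-\sum_if_ih_i+\sigma M\xi\|^2$. We write $M_i$ for row $i$ of $M$, and a subscript $-i$ means that column $i$ of $Z$ is deleted. Block inversion and $MM^\top\preceq G$ give

$$
\|h_i\|^2=\frac{1+\|M_{-i}z_i\|^2}{(1+u_iq_i)^2},\qquad q_i=z_i^\top(S_{-i}+m)^{-1}z_i,\qquad\|M_{-i}\|_F^2\le\operatorname{tr}G_{-i}\le\operatorname{tr}G.\tag{4}
$$

Changing signs of columns of $Z$ preserves its law, as well as $S$ and $\operatorname{tr}G$. Its effect on the excess risk, and on the bias $\|GPf\|^2$, is the same as changing the corresponding signs of the $f_i$.

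Steps 1–3 prove the upper bound. They assume $m\ge\frac18$ and use $\mathcal I=\{i:u_i\ge1\}$. Steps 4–6 prove the lower bound at every admissible level.

**Step 1. Quadratic forms of $G$.** We show that every fixed vector $\phi$ satisfies

$$
\phi^\top G\phi\lesssim_P\frac1m\sum_i\theta_i\phi_i^2.\tag{5}
$$

For the part of $\phi$ outside $\mathcal I$, this follows from $G\preceq P^{-1}$ and $u_i\le2\theta_i$. It remains to treat a unit vector $\phi$ supported on $\mathcal I$.

Let $P_\perp$ be the compression of $P$ to $\phi^\perp$, and let $Z_\perp$ be the restriction of $Z$ to that subspace. Then $S_\perp=mZ_\perp P_\perp^{-1}Z_\perp^\top$ has the form in Lemma 2 and is independent of $z=Z\phi$. By block inversion, its weights satisfy

$$
\sum_j\theta_j^\perp=m\operatorname{tr}(P_\perp+m)^{-1}=\sum_i\theta_i-\frac{\sum_i\theta_i^2\phi_i^2}{\sum_i\theta_i\phi_i^2}\le\sum_i\theta_i-\frac12=n-m .
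$$

Lemma 2(b) gives $\operatorname{tr}A\gtrsim_Pm$ for $A=m(S_\perp+m)^{-1}$. Given $Z_\perp$, the quantity

$$
(\phi^\top G\phi)^{-1}=\min_{\langle w,\phi\rangle=1}\ \|Zw\|^2+w^\top Pw
$$

is a nonnegative quadratic polynomial in $z$ with quadratic part $z^\top Az$. It is therefore at least $(z-z_0)^\top A(z-z_0)$ for some $z_0$ determined by $Z_\perp$. Lemma 1(a) now proves (5).

Apply (5) to an independent Gaussian vector and to its restriction to $\mathcal I$. Lemma 1(a) then yields

$$
\operatorname{tr}G\lesssim_P\frac nm,\qquad\sum_{i\in\mathcal I}G_{ii}\lesssim_P\frac{|\mathcal I|}m\le\frac{4W}m.\tag{6}
$$

**Step 2. Upper bound on the bias.** Fix a failure probability $\varepsilon$; constants in this step may depend on it. Choose $m_0\ge32$ with $e^{1-m_0/8}\le\varepsilon$. Let $\mathcal E$ be the event that $\operatorname{tr}G\le C_\varepsilon n/m$ and, when $m\ge m_0$, also $\operatorname{tr}(S+m)^{-1}\ge\frac12$. By (6) and Lemma 2(a), $\mathbb P(\mathcal E)\ge1-2\varepsilon$.

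The event is invariant under column sign changes, so

$$
\mathbb E\big[\|GPf\|^2;\mathcal E\big]=\sum_if_i^2\,\mathbb E\big[\|h_i\|^2;\mathcal E\big].
$$

The inequalities defining $\mathcal E$ imply the same inequalities for $G_{-i}$ and $S_{-i}$, which do not involve $z_i$. Conditioning on the other columns in (4) gives $\mathbb E[\|h_i\|^2;\mathcal E]\lesssim n/m$.

Suppose $m\ge m_0$. Lemma 1(b) bounds the conditional mean of $q_i^{-4}$ by $256$. Cauchy–Schwarz then also gives $\mathbb E[\|h_i\|^2;\mathcal E]\lesssim u_i^{-2}n/m$. Since $\min\{1,u_i^{-2}\}\le4(1-\theta_i)^2$, we obtain $\mathbb E[\|GPf\|^2;\mathcal E]\lesssim nB/m$.

Suppose instead $m<m_0$. The first estimate handles the part of $f$ outside $\mathcal I$. For the remaining part, (5) and (6) give

$$
\|GPf_{\mathcal I}\|^2\le\operatorname{tr}G\cdot(Pf_{\mathcal I})^\top G(Pf_{\mathcal I})\lesssim_Pn\sum_{i\in\mathcal I}\frac{f_i^2}{u_i^2}\le\frac{4m_0nB}m .
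$$

In both cases, Markov's inequality shows that $\|GPf\|^2\lesssim_PnB/m$.

**Step 3. Upper bound on the risk.** We have $\|M_i\|^2\le G_{ii}$ and $\|M_i\|\le u_i\|z_i\|/m$. Use the first inequality for all rows, or use it on $\mathcal I$ and the second elsewhere. With (6), this gives $\|M\|_F^2\lesssim_P\min\{n/m,\,nW/m^2\}$. Hence

$$
\text{excess risk}\ \lesssim_P\ \frac{nB}m+\sigma^2\min\Big\{\frac nm,\frac{nW}{m^2}\Big\}.\tag{7}
$$

Now take any admissible $\alpha$ and apply (7) at level $\alpha/2$, where $m'\ge k/2\ge\frac18$ by Lemma 3. The first term is at most $8nB/k$. If $W\ge n/2$, then $n/m'\le4W/k$. Otherwise $k\ge n/2$, and $nW'/m'^2\le8W/k$. Thus $R_\tau^*(V)\le C_\tau D$.

**Step 4. Duality gives $q_i\lesssim_P1$.** Replace the term $mI$ in $q_i$ by $L$ extra Gaussian columns, each with a weight $u$ satisfying $\theta(u)=m/L$. Their contribution converges in probability to $mI$ as $L\to\infty$. It therefore suffices to prove a uniform bound for $q_i=z_i^\top S_{-i}^{-1}z_i$ in a system of $p$ positive weights with $\sum_j\theta_j=\bar n$.

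The orthogonal projection onto the row space of $Z\operatorname{diag}(u)^{1/2}$ has $i$-th diagonal entry $\theta(u_iq_i)$. The orthogonal complement of that space is $\operatorname{diag}(u)^{-1/2}\ker Z$. Moreover, $\ker Z$ has the law of the column space of a $p\times(p-n)$ Gaussian matrix, whose rows we call $z_j^*$. The diagonal entries of complementary projections sum to one, so

$$
\frac1{q_i}\ \overset{d}{=}\ z_i^{*\top}\Big(\sum_{j\ne i}u_j^{-1}z_j^*z_j^{*\top}\Big)^{-1}z_i^* .
$$

In this dual system,

$$
(p-n)-\sum_{j\ne i}\theta(1/u_j)=\tfrac12+(1-\theta_i)\ge\tfrac12 .
$$

Lemma 2(b) with $s=\frac12$, followed by Lemma 1(a), gives $1/q_i\gtrsim_P1$.

**Step 5. Lower bound on $\|M\|_F$.** To allow the deletion of a column, assume in this step only that $m>0$ and $|m+\sum_j\theta_j-n|\le\frac12$. Put $\bar k=2+m+\sum_j\theta_j(1-\theta_j)$. We claim

$$
\|M\|_F^2\gtrsim_P\sum_j\theta_j^2/\bar k.\tag{8}
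$$

Call $j$ *good* if $\bar k\ge6$ or $u_j\ge6$. If $\bar k<6$, the other indices contribute at most $6\sum_j\theta_j(1-\theta_j)\le24$ to $\sum_j\theta_j^2\ge n-\frac92$. Since $n\ge60$, good indices always carry at least half of this sum.

Fix a good $j$ and put $\varphi(s)=\operatorname{tr}(S_{-j}+s)^{-1}$. The inequality

$$
\theta(u)-\theta(u/2)\ge\tfrac12\theta(u)(1-\theta(u))\tag{9}
$$

implies

$$
n-\sum_{l\ne j}\theta(u_l/2)\ge\frac{\bar k-3}2+\theta(u_j/2)\ge\frac{\bar k}8 .
$$

Apply Lemma 2(b) to $S_{-j}/2$ with $s=\bar k/8$. Since $S_{-j}+\bar k\preceq8(S_{-j}/2+\bar k/8)$, this gives $\varphi(\bar k)\gtrsim_P1$. Lemma 2(c) gives $\varphi(C\bar k)\lesssim_PC^{-1/2}$, uniformly in $C\ge1$.

For any prescribed failure probability, we can therefore choose $C$ so that $\varphi(C\bar k)\le\varphi(\bar k)/2$. Convexity of $\varphi$ yields

$$
\operatorname{tr}(S_{-j}+\bar k)^{-2}=-\varphi'(\bar k)\gtrsim_P1/\bar k .
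$$

Using $m\le\bar k$, the Sherman–Morrison formula and Lemma 1(a), we get

$$
\|M_j\|^2\ge u_j^2\|(S+\bar k)^{-1}z_j\|^2=\frac{u_j^2\,z_j^\top(S_{-j}+\bar k)^{-2}z_j}{\big(1+u_jz_j^\top(S_{-j}+\bar k)^{-1}z_j\big)^2}\gtrsim_P\frac{\theta_j^2}{\bar k}.
$$

Summing over good indices by (3) proves (8).

**Step 6. Lower bound on the risk.** The bound (8) applies to $M$ and to every $M_{-i}$, with $\bar k\le k+2\le9k$. Hence $\|M\|_F^2\gtrsim_PW/k$ and

$$
1+\|M_{-i}z_i\|^2\gtrsim_P1+\frac{W-\theta_i^2}{k+2}\ge\frac n{9k}.
$$

By (4) and Step 4, $\|h_i\|^2\gtrsim_P(1-\theta_i)^2n/k$. Applying (3) once more,

$$
Y:=\sum_if_i^2\|h_i\|^2+\sigma^2\|M\|_F^2\gtrsim_PD .
$$

The excess risk has the law of $\|\sum_i\epsilon_if_ih_i+\sigma M\xi\|^2$, with independent uniform signs $\epsilon_i$. Given $Z$, this variable has mean $Y$ and second moment at most $3Y^2$. By the Paley–Zygmund inequality, it is at least $Y/2$ with conditional probability at least $1/12$.

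Thus the excess risk is $\gtrsim D$ with probability at least $0.9/12>1/20$, and so $R_\tau(\lambda,V)\gtrsim D$. The statement for $D^+$ follows from Lemma 3. □

### C.3 Proof of Theorem 1

*Proof.* Fix an admissible level for $K$ and use the notation of Lemma 4. By Theorem 3, it suffices to bound the infimum of $D_t^+=(nB_t+\sigma^2W_t)/m_t$, over $t$ with $m_t>0$, by the claimed multiple of $D$. Put $\psi=W/k$. Then

$$
D\ge\sigma^2\psi,\qquad m_t\ge k/2\quad\text{for }t\ge2\psi.\tag{10}
$$

**Step 1. The case $d\le n$.** Put $\ell=1+\log\rho$ and $\psi_0=\rho/\Gamma$. If $\psi\ge\psi_0$, let $t\to0$. Then

$$
D_t^+\to\frac{\sigma^2d}{\bar n-d}\le\sigma^2\rho\le\Gamma D .
$$

Otherwise set $t_1=2\psi_0$. With $\nu_i$ the eigenvalues of $N$, we have $m_t=\bar n-d+\sum_it/(t+\nu_i)$. Since $\bar n>d$, the ratio $m_t/t$ is nonincreasing. By (10), $k/m_t\le2t_1/t$ for all $t\le t_1$.

Apply Lemma 4(b) on $[t_1/r,t_1]$ with $r=\sqrt{\rho/\ell}\ge1$. Since $1+\log r\ge\ell/4$, some $t$ in this interval satisfies

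$$
\frac{D_t^+}D\lesssim\frac{t_1}t+\frac{t_1}{t^2}+\frac{\kappa t_1}\ell\le r+\frac{r^2}{t_1}+\frac{\kappa t_1}\ell\le\Gamma+\frac\Gamma{2\ell}+2\Gamma .
$$

**Step 2. The case $d>n$.** Put $t_0=n/\log n>14$. If $\tilde m_{t_0}\ge k/2$, Lemma 4(b) at the single point $t_0$ gives $D_{t_0}^+\lesssim\kappa t_0D$, as required.

Assume then that $\tilde m_{t_0}<k/2$. We have the identity

$$
\tilde m_t-k=\sum_i\frac{u_i^2(t-1-2u_i)}{(1+u_i)^2(t+u_i^2)} .
$$

At $t=t_0$, a summand is negative only for $i\in\mathcal J=\{i:u_i>(t_0-1)/2\}$, and it is then at least $-2/u_i$. Thus $\sum_{\mathcal J}1/u_i\ge k/4$. Admissibility gives $|\mathcal J|\le2\bar n$. By Cauchy–Schwarz and $k\ge\frac14$,

$$
\sum_{i\in\mathcal J}u_i^{-2}\ge\frac{k^2}{32\bar n}\gtrsim\frac kn .
$$

Put $t_1=4\bar n$. Since $t_1\ge\psi$, Lemma 4(a) gives $\tilde m_{t_1}\ge0$. For $t\in[2t_1,2t_1\sqrt n]$ and $i\in\mathcal J$, we have $t\lesssim n^{3/2}\lesssim t_0^2\lesssim u_i^2$. Therefore

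$$
m_t\ge\tilde m_t-\tilde m_{t_1}\ge\sum_{i\in\mathcal J}\frac{u_i^2(t-t_1)}{(t+u_i^2)(t_1+u_i^2)}\gtrsim\frac{tk}n .
$$

Lemma 4(b) on this interval provides a $t$ with

$$
\frac{D_t^+}D\lesssim\frac nt\Big(1+\frac{\kappa t}{\log n}\Big)\lesssim\frac{\kappa n}{\log n}.
$$

**Step 3. The signal-to-noise bound.** Put $\chi=1+\|f\|^2/\sigma^2$. If $\psi\ge\sqrt{\chi/\kappa}$, let $t\to\infty$. The limit of $D_t^+$ is at most $\|f\|^2\le\sqrt{\kappa\chi}\,D$. Otherwise take $t=2\sqrt{\chi/\kappa}$. Then (10) and Lemma 4(b) give

$$
D_t^+\lesssim(1+1/t+\kappa t)D\lesssim\sqrt{\kappa\chi}\,D .\qquad\square
$$

### C.4 Proof of Theorem 2

*Proof.* We place signal on a geometric sequence of feature scales. Every strength of the ℓ₂ penalty then either loses the signal at a critical scale or fits too much noise.

**Step 1. Construction.** Fix integers $\beta\ge1$ and $J\ge0$, to be chosen below. Let $C_r=cI_r+(1-c)\mathbf 1\mathbf 1^\top$. This correlation matrix has eigenvalue $\gamma_r=c+(1-c)r$ along $\mathbf 1$, and eigenvalue $c$ on $\mathbf 1^\perp$. Choose $c\in(0,1]$ with $\gamma_{2\beta}/c=\kappa$. Then $\gamma_\beta/c\ge\kappa/2$.

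Let $H$ be block diagonal, with two kinds of blocks.

- For $j=0,\dots,J$, there is a *signal block* $s_j^2C_\beta$, where $s_j^2=2^{-j}c/\gamma_\beta$. On it, $f$ has length $2^{-j/2}$ and is parallel to $\mathbf 1$. We call the other $\beta-1$ eigendirections of the block *companions*.
- The remaining coordinates form *nuisance blocks* $C_{2\beta}$, with one smaller block if needed. On them, $f=0$.

Our choices will leave at least $d/2$ nuisance coordinates and at least one full nuisance block. Hence the correlation condition number is $\kappa$, and $\|f\|^2\le2$. The matrix $V=\operatorname{diag}(H)^{1/2}$ commutes with $H$, and the eigenvalues are as follows.

| Direction | $H/c$ | $K/c$ |
|---|---|---|
| Nuisance, one per block | in $[1,\kappa]$ | in $[1,\kappa]$ |
| Other nuisance (at least $d/4-1$) | $1$ | $1$ |
| Signal $j$ | $2^{-j}$ | $\ge\sqrt{\kappa2^{-j}/2}$ |
| Companion | $\le1$ | $\le1$ |

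We measure levels relative to $H/c$ for ℓ₂-Adam and to $K/c$ for AdamW. For AdamW,

$$
B\le\frac{2(J+1)}{\kappa\alpha^2}.\tag{11}
$$

For ℓ₂-Adam,

$$
B\gtrsim\min\{1,1/\alpha\}\qquad\text{whenever }\alpha\le16\cdot2^J.\tag{12}
$$

To see (12), use signal $0$ if $\alpha\le1$, and otherwise a signal with $\alpha2^{-j}\in[1,16]$.

By Theorem 3, it suffices to show that $D^+\gtrsim1$ at every admissible level of ℓ₂-Adam, and that $D^+\lesssim1/\Gamma$ at some admissible level of AdamW.

**Step 2. The case $d>n$.** First let $d=n+1$. Take $\beta=1$, $J=\lfloor\log_2n\rfloor$ and $\sigma^2=1/(\kappa n^2)$. There are no companions, and $m=\sum_i(1-\theta_i)-\frac12$.

For ℓ₂-Adam, $m\le(d+2n)/\alpha-\frac12\le4n/\alpha-\frac12$. Admissibility thus forces $\alpha\le8n\le16\cdot2^J$. Also, $m\lesssim n\min\{1,1/\alpha\}$. By (12), $D^+\ge nB/m\gtrsim1$.

For AdamW, at least $(n-J-1)/2\ge n/3$ eigenvalues equal one. The level $\alpha=n/3-1$ therefore has $m\ge\frac12$. By (11),

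$$
D^+\le2(nB+\sigma^2d)\lesssim\frac{\log n}{\kappa n}.
$$

If $d>n+1$, append independent features with zero coefficients. They decrease $m$ and leave $B$ unchanged, so the lower bound for ℓ₂-Adam persists. If their variances are small enough, the upper bound for AdamW persists by continuity.

**Step 3. Parameters for $d\le n$.** Put

$$
k_0=\bar n-d,\qquad\ell=1+\log\rho,\qquad\psi_0=\frac\rho\Gamma=\sqrt{\frac{\rho\ell}\kappa}.
$$

Take $J=\lfloor\log_2\rho\rfloor$, $\beta=\max\{1,\lfloor1/\psi_0\rfloor\}$ and $\sigma^2=k_0/d$.

We have $J+1\asymp\ell$, $\rho\le2d+1$ and $\ell/\psi_0\le\sqrt\kappa\le\sqrt d$. The signal blocks thus occupy $O(\sqrt d)$ coordinates, and $\beta\le\sqrt d$. The requirements of Step 1 hold once $d\ge d_0$.

There are $O(k_0)$ companions. Indeed, if any exist, then $\psi_0\le\frac12$, so $\ell\le\kappa/\rho\le k_0$. Their number is then $O(\ell/\psi_0)=O(\sqrt{\kappa\ell/\rho})=O(k_0)$.

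**Step 4. Risk of ℓ₂-Adam for $d\le n$.** Counting each companion as at most one and using $\sum_j2^j\le2\rho\le4\bar n$, we get

$$
m=k_0+\sum_i(1-\theta_i)\lesssim k_0+n/\alpha .
$$

If $\alpha\le\rho$, then $m\lesssim n\min\{1,1/\alpha\}$, and (12) gives $D^+\gtrsim1$. If $\alpha>\rho$, then $m\lesssim k_0$, and the nuisance directions give $W\ge d/8$. Hence $D^+\ge\sigma^2W/m\gtrsim1$.

**Step 5. Risk of AdamW for $d\le n$.** The unit eigenvalues give

$$
m\ge k_0+\frac{d/4-1}{1+\alpha}\gtrsim\frac n{1+\alpha}.
$$

Together with (11), this yields

$$
D^+\lesssim(1+\alpha)\Big(\frac\ell{\kappa\alpha^2}+\frac W{d\rho}\Big).
$$

If $\psi_0\ge1$, take $\alpha=\psi_0$ and use $W\le d$. If $\psi_0<1$, take $\alpha=\sqrt{\psi_0}$. In that case $\beta\ge1/(2\psi_0)$ and $\ell\le\psi_0d$, so

$$
W\le\alpha^2d+\frac d{2\beta}+J+2\lesssim\psi_0d .
$$

In both cases,

$$
D^+\lesssim\frac\ell{\kappa\psi_0}+\frac{\psi_0}\rho=\frac2\Gamma .\qquad\square
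$$

### C.5 Proof of Proposition 2

*Proof.* For $0<\varepsilon<1$, take $H=\operatorname{diag}(1,\varepsilon^2,\dots,\varepsilon^2)$, $x_*=e_1$ and $\sigma=\varepsilon^2$.

For AdamW, admissibility implies $d\,\theta(\alpha\varepsilon)<\bar n$, and hence $\alpha\varepsilon<2\bar n$. Thus $D^+\gtrsim(1+2\bar n/\varepsilon)^{-2}$ at every admissible level.

For ℓ₂-Adam, the level $\alpha=1/(d\varepsilon^2)$ has $\sum_i\theta_i\le2$ and $D^+\lesssim d^2\varepsilon^4$. Apply Theorem 3 and let $\varepsilon\to0$. □

## Appendix D: Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

*Proof.* We may assume $A\ne0$. The first bound in (a) is Markov's inequality. Let $\mu_j$ be the eigenvalues of $A$, and put $Q=(z-z_0)^\top A(z-z_0)$. Gaussian integration gives

$$
\mathbb Ee^{-tQ}\le\prod_j(1+2t\mu_j)^{-1/2}\le(1+2t\operatorname{tr}A)^{-1/2}.
$$

Taking $t=1/(\varepsilon\operatorname{tr}A)$ shows that $\mathbb P(Q\le\varepsilon\operatorname{tr}A)\le e\sqrt{\varepsilon/2}$, which proves (a).

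Under the assumptions of (b), concavity of the logarithm bounds the product by $(1+2t)^{-x/2}$. Integrating against $t^{r-1}/(r-1)!$ gives $\mathbb EQ^{-r}\le\prod_{l=1}^r(x-2l)^{-1}\le(2/x)^r$. □

### D.2 Proof of Lemma 2

*Proof.* Put $X=s\operatorname{tr}(S+s)^{-1}$, $X_i=s\operatorname{tr}(S_{-i}+s)^{-1}$, $q_i=z_i^\top(S_{-i}+s)^{-1}z_i$ and $\hat\theta_i=\theta(u_iq_i)$. The Sherman–Morrison formula gives

$$
X+\sum_i\hat\theta_i=n,\qquad X\le X_i\le X+1.\tag{13}
$$

**Step 1. Proof of (a).** For $t\ge0$, let $\mathbb E_t$ denote expectation under the law reweighted by $e^{-tX}$, and put $x_t=\mathbb E_tX$.

Condition on all columns except $z_i$. Under the original law, Jensen's inequality bounds the conditional mean of $\hat\theta_i$ by $\theta(u_iX_i/s)$. By (13), the weight $e^{-tX}$ varies by a factor of at most $e^t$ as $z_i$ varies. Reweighting therefore multiplies the ratio of the conditional means of $\hat\theta_i$ and $1-\hat\theta_i$ by at most $e^t$. A second use of Jensen's inequality gives

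$$
\mathbb E_t\hat\theta_i\le\mathbb E_t\,\theta(e^tu_iX_i/s)\le\theta\big(e^tu_i(x_t+1)/s\big).
$$

If $e^t(x_t+1)<s$, then (13) would give $n\le x_t+\sum_i\theta_i<s-1+\sum_i\theta_i\le n$. Hence $x_t\ge se^{-t}-1$, and

$$
\log\mathbb Ee^{-X}=-\int_0^1x_t\,\mathrm dt\le1-s(1-1/e).
$$

Since $\frac12-\frac1e>\frac18$, Markov's inequality proves (a).

**Step 2. Proof of (b).** Fix $\varepsilon\in(0,\frac12]$ and put $s_\varepsilon=n-\sum_i\theta(\varepsilon u_i)\ge s$.

Suppose $s_\varepsilon\ge1/(16\varepsilon)$. Applying (a) to $\varepsilon S$ gives

$$
\operatorname{tr}(S+s)^{-1}\ge\varepsilon\operatorname{tr}(\varepsilon S+s_\varepsilon)^{-1}\ge\varepsilon/2
$$

with probability at least $1-e^{1-1/(128\varepsilon)}$.

Suppose instead $s_\varepsilon<1/(16\varepsilon)$. Sort the weights decreasingly, padding with zeros if needed. If $u_n\ge1/\varepsilon$, then $1-\theta(\varepsilon u_i)\ge(1-\theta_i)/(2\varepsilon)$ for all $i\le n$. This would give the contradiction

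$$
s_\varepsilon\ge\frac1{2\varepsilon}\Big(s+\sum_{i>n}\theta_i\Big)-\sum_{i>n}\theta_i\ge\frac1{16\varepsilon}.
$$

So $u_i<1/\varepsilon$ for every $i\ge n$, and these indices satisfy $\theta(u_i)-\theta(\varepsilon u_i)\ge\varepsilon u_i/8$. Therefore $\sum_{i\ge n}u_i\le8s_\varepsilon/\varepsilon\le\varepsilon^{-2}$.

Test $S$ on a unit vector orthogonal to $z_1,\dots,z_{n-1}$ and chosen independently of the other columns. Markov's inequality gives $\lambda_{\min}(S)\le\varepsilon^{-3}$ with probability at least $1-\varepsilon$. Since $s\le s_\varepsilon\le\varepsilon^{-3}$, we then have $\operatorname{tr}(S+s)^{-1}\ge\varepsilon^3/2$.

In both cases the failure probability tends to zero with $\varepsilon$, which proves (b).

**Step 3. Proof of (c).** Let $\mathcal I=\{i:u_i\ge1\}$. The assumptions give

$$
n-|\mathcal I|\le\bar k+\sum_{i\notin\mathcal I}\theta_i\le3\bar k,\qquad\sum_{i\in\mathcal I}\frac1{u_i}\le4\bar k .
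$$

By (13), $X\le3\bar k+\sum_{\mathcal I}1/(u_iq_i)$. The event $X\ge x$ implies $X_i\ge x$. For $x\ge16$, Lemma 1(b) gives $\mathbb E[1/q_i;X_i\ge x]\le2s/x$. Hence

$$
x\,\mathbb P(X\ge x)\le3\bar k+8\bar ks/x .
$$

Taking $x=y\sqrt{s\bar k}$ with $y\ge16$ bounds the probability by $3/y+8/y^2$. □

### D.3 Proof of Lemma 3

*Proof.* We have $k=m+\sum_i\theta_i(1-\theta_i)\ge m$. Round each $\theta_i$ to a nearest integer. Since $m+\sum_i\theta_i$ is a half-integer, it follows that $m+\sum_i\min\{\theta_i,1-\theta_i\}\ge\frac12$. Hence $k\ge\frac14$.

Inequality (9) gives $m'\ge k/2$. Halving the level decreases each $\theta_i$ and at most doubles each $1-\theta_i$. This gives $W'\le W$ and $B'\le4B$, so the value of $D^+$ at $\alpha/2$ is at most $8D$. □

### D.4 Proof of Lemma 4

*Proof.* Put $U=\alpha K$. Since $U^2=\alpha^2H^{1/2}(V^{-1}HV^{-1})H^{1/2}$, some positive multiple $N$ of $H$ satisfies

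$$
N\preceq U^2\preceq\kappa N .
$$

**Step 1. Proof of (a).** The ordered eigenvalues of $N$ satisfy $\nu_i\le u_i^2$. Cauchy–Schwarz gives $(1+u)^2\le(1+1/t)(t+u^2)$, so

$$
\theta(\nu_i/t)\le\frac{u_i^2}{t+u_i^2}\le\Big(1+\frac1t\Big)\theta_i^2 .
$$

Summing proves (a). It also gives $W_t\le\sum_i\theta(\nu_i/t)\le(1+1/t)W$.

**Step 2. Proof of (b).** Put $g=(I+U)^{-1}f$ and $g'=N^{-1/2}Ug$. Then $\|g\|^2=B$ and $f=g+N^{1/2}g'$. Since $\|N^{-1/2}U\|^2=\|N^{-1/2}U^2N^{-1/2}\|\le\kappa$, we also have $\|g'\|^2\le\kappa B$. In an eigenbasis of $N$,

$$
B_t\le2B+2t\,\omega(t),\qquad\omega(t)=\sum_i\frac{t\nu_i}{(t+\nu_i)^2}\,(g_i')^2 .
$$

This function satisfies

$$
\omega(t)\le\frac{\kappa B}4,\qquad\int_0^\infty\omega(t)\frac{\mathrm dt}t=\|g'\|^2\le\kappa B .
$$

Hence some $t\in[t_-,t_+]$ has $\omega(t)\le2\kappa B/(1+\log(t_+/t_-))$. Combining this with the bound on $W_t$ and the identity $kD=nB+\sigma^2W$ proves (b). □
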